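\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Dagger}{\textsc{Dagger}\xspace}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of the\\$Q$-\Dagger Performance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastani, Pu, and Solar-Lezama bound the performance of their imitation learning algorithm $Q$-\Dagger in terms of its training loss. Their proof invokes the finite-sample theorem for \Dagger, which rests on a total variation estimate and the Azuma--Hoeffding inequality. We give a self-contained proof from a telescoping sum, the inequality $\log u\ge1-1/u$, and one application of Markov's inequality. The original proof measures the training loss on sampled trajectories, while the original statement measures it in expectation. Our argument covers both. The first bound holds for every policy class. The second holds for bounded convex parameter sets, with a constant that depends on the dimension, and we show that some dependence on the class is unavoidable.
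\end{abstract}

\section{Introduction}

Imitation learning can turn a neural network policy into a smaller policy that is easier to verify. The \textsc{Viper} algorithm of Bastani, Pu, and Solar-Lezama~\cite{bastani} does so by weighting each state according to the reward that a mistake there could forfeit. Its theoretical support is their Theorem~2.2, which concerns an idealized algorithm called $Q$-\Dagger. For horizon $T$ and losses bounded by $\ell_{\max}$, the theorem says that after $N=\tilde\Theta(\ell_{\max}^2T^2\log(1/\delta))$ iterations, with probability at least $1-\delta$, some iterate $\hat\pi$ satisfies
\begin{equation}\label{eq:goal}
J(\hat\pi)\le J(\pi^*)+T\varepsilon_N+\tilde O(1).
\end{equation}
Here $J$ is the expected cost, $\pi^*$ is the policy being imitated, and $\varepsilon_N$ is the training loss.

We aim to prove this bound from first principles with as little machinery as possible. The obstacle is that the learner sees only samples, and each sample affects all later policies. In~\cite{bastani}, this is handled by citing Theorem~4.2 of~\cite{ross}. That theorem concerns the loss $\hat\varepsilon_N$ of the best policy on the \emph{samples}, whereas~\cite{bastani} defines $\varepsilon_N$ using \emph{expected} losses. Passing from one to the other takes a further argument, because the best policy depends on the whole run.

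Our approach is to assign each trajectory the ratio $(K-x)/(K-\mu)$, where $x$ is its loss, $\mu$ is the conditional mean of $x$, and $K$ is a constant. Each ratio has conditional mean one by linearity, so their product is rarely large. Taking its logarithm compares expected and observed losses directly, with no moment generating function to estimate. To treat $\varepsilon_N$, we average the same kind of product over the policy class. This requires no covering argument, Lipschitz condition, or vector-valued concentration inequality. We contribute the following:
\begin{itemize}
\item A short proof of~\eqref{eq:goal} for both versions of the training loss, with explicit constants and as few as one trajectory per iteration (Theorem~\ref{thm:bound}). The entire proof is in Appendices~\ref{sec:loss}--\ref{sec:bound}.
\item An example showing that the version with expected losses fails if its constants may not depend on the policy class (Theorem~\ref{thm:example}). The example only delimits the statement and is not used in the proof.
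\end{itemize}

\paragraph{Related work.}
The closest proof, and the simplest earlier one we know, is that of Ross, Gordon, and Bagnell~\cite{ross}, which adapts the online-to-batch conversion of~\cite{cesa}; a cost-sensitive variant appears in~\cite{aggrevate}. We keep their outline, which passes from performance to expected loss to observed loss. We remove their total variation lemma, which the $Q$-\Dagger schedule does not need. We also replace the Azuma--Hoeffding inequality, still the standard tool for this step~\cite[Section~3.1.2]{orabona}, by a one-line estimate. Yan, Boots, and Cheng~\cite{yan} distinguish the two training losses. Using vector-valued martingale concentration, they obtain dimension-free bounds for the expected one, but they require smooth losses and a learner with small regret on the linearized losses.

Our tools are not new; the contribution is the proof assembled from them. The telescoping sum is the usual proof of the performance difference lemma~\cite{kakade}. Products of ratios with mean one come from nonparametric testing~\cite{kaplan,betting}, and inequalities similar to Lemma~\ref{lem:product} appear in~\cite{zhang} and~\cite[Lemma~G.1]{allenzhu}. Averaging such a product is the method of mixtures (see~\cite{chugg}). Shrinking a convex set toward its best point is an idea of Blum and Kalai~\cite{blum}, also used in~\cite{hazan}. Our example adapts the failure of uniform convergence found in~\cite{shalev}.

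\section{Policy Extraction}

We recall the setting of~\cite{bastani}, state the bound, and then discuss its hypotheses.

\paragraph{Problem formulation.}
Fix an MDP with initial state $s_0$, state rewards $R$, and horizon $T$. A policy $\pi$ maps states to actions and generates a random trajectory $\tau=(s_0,\dots,s_T)$, written $\tau\sim\pi$. Its cost is $J(\pi)=-\E_{\tau\sim\pi}\sum_{t<T}R(s_t)$. The oracle $\pi^*$ is any policy, not necessarily an optimal one. Its value function and $Q$-function satisfy $V_T^*=0$ and
\[
Q_t^*(s,a)=R(s)+\E[V_{t+1}^*(s')\mid s,a],\qquad V_t^*(s)=Q_t^*(s,\pi^*(s)),
\]
where $s'$ is the next state. In particular, $V_0^*(s_0)=-J(\pi^*)$. The learner chooses from a class $\Pi$, whose members we identify with their parameters. All functions are assumed measurable and all displayed minima attained.

\paragraph{The $Q$-\Dagger algorithm.}
Given a surrogate $\tilde g(s,\pi)\ge\mathbb I[\pi(s)\ne\pi^*(s)]$, define the loss of a state and of a trajectory by
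\[
\tilde\ell_t(s,\pi)=\Bigl(V_t^*(s)-\min_aQ_t^*(s,a)\Bigr)\tilde g(s,\pi),
\qquad
\tilde\ell(\tau,\pi)=\sum_{t<T}\tilde\ell_t(s_t,\pi).
\]
Suppose that $\tilde\ell_t(s,\pi)\le\ell_{\max}$ on $\Pi$, and put $c=T\ell_{\max}$, so that $\tilde\ell(\tau,\pi)\in[0,c]$.

In iteration $i=1,\dots,N$, the learner picks $\hat\pi_i\in\Pi$ using the earlier data. It then draws $m\ge1$ independent trajectories, from $\pi^*$ if $i=1$ and from $\hat\pi_i$ otherwise. Let $f_i(\pi)$ be the average of $\tilde\ell(\tau,\pi)$ over these trajectories, and let $L_i(\pi)=\E_{\tau\sim\hat\pi_i}\tilde\ell(\tau,\pi)$. The sampled and expected training losses are
\[
\hat\varepsilon_N=\frac1{NT}\min_{\pi\in\Pi}\sum_{i=1}^Nf_i(\pi),
\qquad
\varepsilon_N=\frac1{NT}\min_{\pi\in\Pi}\sum_{i=1}^NL_i(\pi).
\]
As in~\cite{bastani,ross}, the learner enters the analysis through a bound $\gamma_N\ge0$ on its average regret:
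\begin{equation}\label{eq:regret}
\sum_{i=1}^N\bigl(f_i(\hat\pi_i)-f_i(\pi)\bigr)\le NT\gamma_N\qquad(\forall\pi\in\Pi).
\end{equation}

\paragraph{Theory.}
We need two short lemmas, which are proved along with the other results in Appendix~\ref{sec:proofs}. The first bounds performance by expected loss.

\begin{lemma}\label{lem:loss}
Every $\pi\in\Pi$ satisfies $J(\pi)-J(\pi^*)\le\E_{\tau\sim\pi}\tilde\ell(\tau,\pi)$.
\end{lemma}

The second bounds expected loss by observed loss.

\begin{lemma}\label{lem:product}
Let $b>0$, and let $x_1,\dots,x_n\in[0,b]$ be random variables revealed in order, where $x_k$ has mean $\mu_k$ given the past. Put $K=b+b^2$ and $W=\prod_k\frac{K-x_k}{K-\mu_k}$. Then $W>0$, $\E W=1$, and
\[
\sum_k\mu_k\le\sum_kx_k+n+K\log W.
\]
\end{lemma}

\begin{theorem}\label{thm:bound}
Let $0<\delta\le1/e$ and $N\ge\ell_{\max}^2T^2\log(1/\delta)$, and let $\hat\pi$ be the policy of least cost among $\hat\pi_1,\dots,\hat\pi_N$.
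\begin{enumerate}
\item[(i)] For any class $\Pi$, with probability at least $1-\delta$,
\[
J(\hat\pi)\le J(\pi^*)+T\hat\varepsilon_N+T\gamma_N+3.
\]
\item[(ii)] If $\Pi\subseteq\mathbb R^d$ is bounded and convex and each $\tilde g(s,\cdot)$ is convex, then with probability at least $1-\delta$,
\[
J(\hat\pi)\le J(\pi^*)+T\varepsilon_N+T\gamma_N+7+\frac{5d\log N}{m}.
\]
\end{enumerate}
\end{theorem}

Larger values of $\delta$ are covered by the case $\delta=1/e$. Since $N\ge c^2$, we have $T\gamma_N=\tilde O(1)$ as soon as $\gamma_N=\tilde O(\ell_{\max}/\sqrt N)$; the proof in~\cite{bastani} assumes the faster rate $\tilde O(1/N)$. Thus part~(i) is the bound that their proof obtains from~\cite{ross}. Part~(ii) is~\eqref{eq:goal} with $\varepsilon_N$ exactly as they define it. Its last term is $\tilde O(1)$ for a fixed class even when $m=1$, and it is $\tilde O(1)$ uniformly in the class when $m\ge d$.

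\paragraph{Retraining on the aggregated data.}
For completeness, we also derive the regret bound that~\cite{bastani} takes as given. The argument is standard~\cite{mcmahan,cheng}.

\begin{lemma}\label{lem:leader}
Let $\Pi$ be convex, let each $f_i$ be $G$-Lipschitz, and let $r:\Pi\to[0,\rho]$. Suppose that $F_i=r+f_1+\dots+f_i$ is $\sigma_i$-strongly convex and is minimized by $\hat\pi_{i+1}$. Then~\eqref{eq:regret} holds with $NT\gamma_N=c+\rho+\sum_{i<N}G^2/(2\sigma_i)$.
\end{lemma}

For $\sigma$-strongly convex losses, take $r=0$ and $\sigma_i=i\sigma$ to get $NT\gamma_N\le c+G^2(1+\log N)/(2\sigma)$. For convex losses, such as the hinge loss, on a set with $\|\pi\|\le D$, take $r(\pi)=G\sqrt N\|\pi\|^2/(2D)$ to get $NT\gamma_N\le c+GD\sqrt N$. Either choice gives $T\gamma_N=\tilde O(1)$ in Theorem~\ref{thm:bound} when $G/c$, $\sigma/c$, and $D$ are treated as constants.

\paragraph{Dependence on the policy class.}
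Part~(ii) cannot be made uniform over all classes, even for exact retraining on strongly convex losses.

\begin{theorem}\label{thm:example}
For every $B>0$, $m\ge1$, and even $N$, there is a finite MDP with $T=3$, together with an oracle, a compact convex class, a convex surrogate with $\ell_{\max}=5B$, and an initial policy, with the following properties. Each $f_i$ is $B$-strongly convex and $3B$-Lipschitz. If each $\hat\pi_{i+1}$ minimizes $f_1+\dots+f_i$, then on every run
\[
J(\hat\pi_i)\ge J(\pi^*)+T\varepsilon_N+B/60\qquad(i=1,\dots,N).
\]
\end{theorem}

For $N=\tilde\Theta(B^2)$, Lemma~\ref{lem:leader} gives $T\gamma_N=\tilde O(1)$, yet the excess cost grows linearly in $B$. So when~\eqref{eq:goal} is read with expected losses, either its hidden constants or the number of trajectories must depend on the class.

\section{Conclusion}

The performance bound for $Q$-\Dagger follows from a telescoping sum and a product with mean one, for either version of the training loss. Two questions remain. The dimension in Theorem~\ref{thm:example} is exponential in $mN$, so the example does not determine the best dependence on $d$. Also, although part~(i) of Theorem~\ref{thm:bound} applies to decision trees, we have no regret bound for the tree learner used in \textsc{Viper}.

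\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:loss}}\label{sec:loss}

\begin{proof}
We have $\tilde\ell_t(s,\pi)\ge V_t^*(s)-Q_t^*(s,\pi(s))$, because the right side is zero if $\pi(s)=\pi^*(s)$, and $\tilde g(s,\pi)\ge1$ otherwise. Hence
\[
\E_{\tau\sim\pi}\tilde\ell(\tau,\pi)
\ge\E_{\tau\sim\pi}\sum_{t<T}\bigl(V_t^*(s_t)-V_{t+1}^*(s_{t+1})-R(s_t)\bigr)
=J(\pi)-J(\pi^*).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}

\begin{proof}
Each factor of $W$ is positive and has mean one given the past, so $\E W=1$. For $x,\mu\in[0,b]$, the inequality $\log u\ge1-1/u$ gives
\[
K\log\frac{K-x}{K-\mu}\ \ge\ \frac{K\mu}{K-x}-\frac{Kx}{K-x}\ \ge\ \mu-\Bigl(1+\frac1b\Bigr)x\ \ge\ \mu-x-1.
\]
Apply this to each factor and sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:bound}

\begin{proof}
By Lemma~\ref{lem:loss},
\[
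J(\hat\pi)-J(\pi^*)\le\frac1N\sum_{i=1}^NL_i(\hat\pi_i)\le c.
\]
So we may assume $c\ge3$, and it suffices to bound this average. We apply Lemma~\ref{lem:product} to the $m(N-1)$ trajectories of iterations $2,\dots,N$, in the order drawn. Note that $N\ge c^2\log(1/\delta)\ge c^2$.

\emph{(i)} For a trajectory $\tau$ of iteration $i$, take $x=\tilde\ell(\tau,\hat\pi_i)$, so that $b=c$ and $\mu=L_i(\hat\pi_i)$. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. On this event, divide the inequality of Lemma~\ref{lem:product} by $mN$ and use $L_1(\hat\pi_1)\le c$ to get
\[
\frac1N\sum_{i=1}^NL_i(\hat\pi_i)\le\frac1N\sum_{i=1}^Nf_i(\hat\pi_i)+\frac cN+1+\frac{(c+c^2)\log(1/\delta)}{mN}.
\]
The first term on the right is at most $T\hat\varepsilon_N+T\gamma_N$ by~\eqref{eq:regret}. The others sum to at most $\frac13+1+\frac43<3$.

\emph{(ii)} For each fixed $\pi\in\Pi$, take instead $x=\tilde\ell(\tau,\hat\pi_i)-\tilde\ell(\tau,\pi)+c$, so that $b=2c$ and $K\le5c^2$. Call the resulting product $W(\pi)$. Restoring the first iteration costs at most $2c$, so Lemma~\ref{lem:product} and~\eqref{eq:regret} give, on every run and for all $\pi$,
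\begin{equation}\label{eq:compare}
\sum_{i=1}^NL_i(\hat\pi_i)\le\sum_{i=1}^NL_i(\pi)+NT\gamma_N+2c+N+\frac Km\log W(\pi).
\end{equation}
Let $\nu$ be the uniform distribution on $\Pi$ within its affine hull. Then $\E\int W\,d\nu=1$, so $\int W\,d\nu\le1/\delta$ with probability at least $1-\delta$. Fix such a run, and let $\bar\pi$ minimize $\sum_iL_i$. The set $(1-\frac1N)\bar\pi+\frac1N\Pi\subseteq\Pi$ has $\nu$-measure at least $N^{-d}$, so it contains some $\pi$ with $W(\pi)\le N^d/\delta$. Since each $L_i$ is convex with values in $[0,c]$, this $\pi$ also satisfies $\sum_iL_i(\pi)\le NT\varepsilon_N+c$. Substituting it into~\eqref{eq:compare} gives
\[
\frac1N\sum_{i=1}^NL_i(\hat\pi_i)\le T\varepsilon_N+T\gamma_N+\frac{3c}N+1+\frac{5c^2\log(N^d/\delta)}{mN}
\le T\varepsilon_N+T\gamma_N+7+\frac{5d\log N}m.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leader}}

\begin{proof}
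Let $\pi\in\Pi$ be at distance $z$ from $\hat\pi_{i+1}$. Strong convexity of $F_i$ and the Lipschitz bound on $f_{i+1}$ give
\[
F_{i+1}(\pi)\ge\min F_i+\frac{\sigma_i}2z^2+f_{i+1}(\hat\pi_{i+1})-Gz
\ge\min F_i+f_{i+1}(\hat\pi_{i+1})-\frac{G^2}{2\sigma_i}.
\]
Minimize over $\pi$ and sum over $1\le i<N$. The claim follows from $\min F_1\ge0$, $\min F_N\le NT\hat\varepsilon_N+\rho$, and $f_1(\hat\pi_1)\le c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

\begin{proof}
The samples in the first half of the run will overstate the cost of one coordinate, and the second half will favor that coordinate. Let $n=N/2$, and let $\mathcal J$ be the set of tuples $j=(j_1,\dots,j_n)$ of $m$-element subsets of $\{1,\dots,2m\}$.

\emph{The MDP.} Besides $s_0$, $s_+$, and $s_-$, there is a set $Z$ of test states, arranged in $N$ levels. Level $i\le n$ consists of the pairs $(i,p)$ with $1\le p\le2m$. Level $i>n$ consists of the pairs $(i,j)$ with $j\in\mathcal J$. From $s_0$, action $a_i$ (for $i\le n$) leads to a uniformly random state of level $i$, and action $a_{i,j}$ (for $i>n$) leads to $(i,j)$. From a test state, $a_1$ leads to $s_+$ and every other action leads to $s_-$. From $s_\pm$, every action leads to $s_-$. The only nonzero reward is $R(s_+)=B$, and the oracle always plays $a_1$. All weights $V_t^*-\min_aQ_t^*$ lie in $[0,B]$, and along any trajectory they equal $0,B,0$.

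\emph{The surrogate.} The parameters are pairs $(u,v)$ from the unit balls of $\mathbb R^{\mathcal J}$ and $\mathbb R^Z$, whose standard basis vectors are $e_j$ and $e_z$. Define
\begin{align*}
h_{(i,p)}(u)&=\|u\|^2+\sum_{j:\,p\in j_i}u_j^2,& q_i&=0&&(i\le n),\\
h_{(i,j)}(u)&=\|u-e_j\|^2,& q_i&=\Bigl(\frac{2n}{n+i-1}\Bigr)^2&&(i>n).
\end{align*}
For a test state $z$ of level $i$, set
\[
\tilde g(z,(u,v))=\tfrac12\bigl(h_z(u)+1-q_i+\|v-e_z\|^2\bigr)\in[0,5].
\]
This function is $1$-strongly convex and $3$-Lipschitz, which gives the stated properties of $f_i$. At all other states, set $\tilde g=1$.

\emph{The policies.} At a test state, the policy $(u,v)$ plays $a_1$ if $\tilde g<1$ and a fixed other action otherwise. At $s_\pm$ it plays $a_1$. At $s_0$, let $i$ be one more than the highest level in the support of $v$, capped at $N$, with $i=1$ if $v=0$. If $i\le n$, the policy plays $a_i$. Otherwise it plays $a_{i,j}$, where $j$ is the first tuple in a fixed order such that $p\in j_k$ for every $(k,p)$ in the support of $v$ with $k\le n$; a fixed default is used if there is no such tuple. By construction, $\tilde g$ bounds the 0-1 loss at every state.

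\emph{The run.} Start from $\hat\pi_1=(0,0)$. Retraining sets $v$ to the average of $e_z$ over the test states seen so far. By induction, iteration $i$ visits only level $i$, so each state $z$ it visits has $v_z=0$ and $\|v-e_z\|^2\ge1$. All iterations $i>n$ use the same tuple $j$, in which $j_k$ contains the at most $m$ labels sampled at level $k$.

For $i\le n$, the learner has $u=0$. For $i>n$, every coordinate of $u$ other than $u_j$ is zero, and $u_j$ minimizes $2nu_j^2+(i-n-1)(1-u_j)^2$, so $1-u_j=2n/(n+i-1)$. In both cases $h_z(u)=q_i$, and hence $\tilde g\ge1$, at every test state that $\hat\pi_i$ can reach. Therefore $J(\hat\pi_i)-J(\pi^*)=B$ for all $i$.

\emph{The comparator.} Take $(u,v)=(\frac25e_j,0)$. At a level $i\le n$, exactly half of the labels lie in $j_i$, so $h_z(u)$ averages to $\frac6{25}$ over that level. At a level $i>n$, we have $h_{(i,j)}(u)=\frac9{25}$. Moreover,
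\[
\sum_{i=1}^Nq_i\ge\int_0^n\Bigl(\frac{2n}{2n+y}\Bigr)^2dy=\frac{2n}3.
\]
It follows that
\[
T\varepsilon_N\le\frac B{2N}\Bigl(\frac{3n}5+2N-\frac{2n}3\Bigr)=B-\frac B{60}.\qedhere
\]
\end{proof}

\end{document}
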